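# The sample cost of non-delusional learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data it takes to remove delusional bias. Consider a tabular MDP with $n$ states, $m$ actions and effective horizon $H$, in which the learner must return a greedy policy of a $d$-dimensional linear approximator. Let $\Delta$ be the *delusion gap*, the amount by which unconstrained value iteration overstates the best value such a policy can attain. We prove that the minimax number of simulator calls needed to come within $\varepsilon$ of that value, with failure probability $\delta\le 1/(nm)$, is

$$\Theta\!\left(\frac{nmH^3}{\varepsilon^2}\log\frac1\delta+\frac{nm\,D\,H^2(\Delta+\varepsilon)}{\varepsilon^2}\right),\qquad D=\min\Big\{n,\ d\log\Big(2+\frac{nm}{d}\Big)\Big\},$$

with no hidden logarithms, provided $d\ge3$ and $H\ge\log_2 n$. The first term is the cost of ordinary tabular learning. The second remains even if the learner is given the optimal Q-function, and it can exceed the first by a factor of nearly $n$. Policy-class value iteration on the empirical model attains the bound without knowing $\Delta$, and policy-class Q-learning attains it in the worst case over $\Delta$ when $D<n$. Finally, we show that with two actions an extra cost nearly linear in $d$ arises for every feature map in general position.

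## 1 Introduction

A function approximator limits which greedy policies can be expressed. Lu, Schuurmans and Boutilier [12] observed that Bellman backups ignore this limit and so propagate values that no expressible policy achieves. They called the resulting error *delusional bias*. In the tabular setting with policy constraints, they gave two algorithms that eliminate it: policy-class value iteration (PCVI) and policy-class Q-learning (PCQL). Their learning guarantee is asymptotic, and follow-up work has concentrated on reducing computation [16]. We ask whether removing delusion also requires more *data*.

There is reason to expect that it does not. An unconstrained near-optimal policy can be learned from $O(nmH^3\varepsilon^{-2}\log(nm/\delta))$ samples [3, 11, 19], and restricting a hypothesis class usually makes learning easier. Upper bounds for a general policy class $\Pi$ do carry a factor $\log|\Pi|$ [6, 15], but it comes from a union bound and is absent from the corresponding simulator lower bound [6]. Exponential lower bounds for policy classes use exponentially many states [9]. The closest tabular results show that an extra factor $n$ is needed to plan for all rewards [7], or to evaluate all policies with a model-based estimator [18]. Those tasks demand enough answers to reveal the transition kernel. A non-delusional learner has one reward function and returns one policy.

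Our first contribution is a lower bound showing that the dimension of the approximator *multiplies* the tabular sample complexity. It holds for adaptive learners that are told $Q^*$. At its largest it has order $n^2mH^3/\varepsilon^2$, so selecting one admissible policy can be as expensive as evaluating every policy.

Our second contribution is a matching upper bound, which shows that the extra cost grows linearly with the amount of delusion present. It is attained by PCVI on the empirical model. We also give a finite-sample bound for PCQL, with a learning rate that depends only on the discount.

Finally, we show that the extra cost does not require adversarial features. With two actions it occurs for all features in general position, including independent Gaussian features.

## 2 Preliminaries

An MDP $\mathbf M$ has states $S$ and actions $A=\{a_1,\dots,a_m\}$, with $|S|=n$. It has an unknown kernel $p$, known rewards $R(s,a)\in[0,1]$, a known initial state $s_0$, and a discount $\gamma<1$. We put $H=1/(1-\gamma)$. Policies are stationary and deterministic. We write $P_\pi$ and $V^\pi$ for the transition matrix and value function of $\pi$, and $V^*,Q^*$ for the unconstrained optimal values.

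A feature map $\phi:S\times A\to\mathbb R^d$ defines the greedy policy class

$$G_\phi=\Big\{\pi_\theta\ \Big|\ \pi_\theta(s)=\operatorname*{argmax}_{a}\ \theta\cdot\phi(s,a),\ \theta\in\mathbb R^d\Big\},$$

with ties resolved toward the smallest index. For any class $\Pi$, let $q^*=\max_{\pi\in\Pi}V^\pi(s_0)$. Given a model, PCVI returns $q^*$ and a policy attaining it [12, Theorem 1].

A *learner* with budget $N$ makes at most $N$ simulator calls, possibly adaptively and at random. A call at $(s,a)$ returns an independent draw from $p(\cdot\mid s,a)$. The learner *succeeds* if it returns $\hat\pi\in\Pi$ with $V^{\hat\pi}(s_0)\ge q^*-\varepsilon$. Logarithms are natural unless marked, and constants in $O,\Omega,\Theta$ are absolute.

## 3 The delusion gap and its cost

Tabular value iteration reports $V^*(s_0)$, while only $q^*$ is attainable within $\Pi$. We call $V^*(s_0)-q^*$ the *delusion gap* of $\mathbf M$.

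Let $N(\Pi;\Delta,\varepsilon,\delta)$ be the least budget with which some learner succeeds with probability at least $1-\delta$ on every MDP of gap at most $\Delta$. Define $N^Q(\Pi;\Delta,\varepsilon,\delta)$ in the same way for learners that are also given $Q^*$. Write $N_d$ and $N_d^Q$ for the maxima of these quantities over all classes $G_\phi$ of dimension $d$.

### 3.1 A small example

Let $\top$ and $\bot$ be absorbing, and give reward 1 everywhere except at $\bot$. From $s_0$, action $a$ leads to $z_+$ with unknown probability $p_a$ and to $z_-$ otherwise. Action $a_1$ at $z_+$ and action $a_2$ at $z_-$ lead to $\top$. All other actions at these two states lead to $\bot$. The only policy constraint is that $z_+$ and $z_-$ have identical features.

Whatever the probabilities are, $Q^*(s_0,a)=H$ for every $a$. An admissible policy must act identically at $z_+$ and $z_-$, so the best value it can obtain through $a$ is $H-\gamma^2H\min\{p_a,1-p_a\}$. Thus $Q^*$ gives no guidance about which action to take.

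Our lower bound enlarges this example. It has $\Theta(nm)$ candidate state-action pairs, each leading to an unknown distribution over conflicting demands on $\theta$. One candidate makes demands that are unusually compatible. Deciding whether a given candidate is that one takes a number of samples proportional to $D$, and the work cannot be shared between candidates.

### 3.2 The minimax sample complexity

**Theorem 1.** *There is an absolute constant $n_0$ such that the following holds. Let $n\ge n_0$, $m\ge2$, $d\ge3$, $H\ge\log_2n$, $0<\varepsilon\le2^{-13}H$ and $0\le\Delta\le H$. Put $D=\min\{n,d\log(2+nm/d)\}$.*

*(a) (Total cost) If $\delta\le1/(nm)$, then*

$$N_d=\Theta\!\left(\frac{nmH^3}{\varepsilon^2}\log\frac1\delta+\frac{nmDH^2(\Delta+\varepsilon)}{\varepsilon^2}\right).$$

*The lower bound holds for every $\delta\le1/8$.*

*(b) (Cost given $Q^*$) If $\delta=1/3$ and $m\le2^n$, then*

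$$N^Q_d=\Theta\!\left(\frac{nmDH^2(\Delta+\varepsilon)}{\varepsilon^2}\right).$$

*(c) (Values alone) If $\Delta\ge16\varepsilon$, both statements also hold when the task is to estimate $q^*$ to within $\varepsilon$.*

The upper bounds are proved in Appendix A.1 and the lower bounds in Appendices A.2 and A.3. Some condition relating $H$ to $n$ is necessary: for fixed $H,m,d$, trajectory trees give a cost independent of $n$ [8].

**Large gaps:** When $\Delta=\Theta(H)$, the second term is $nmDH^3/\varepsilon^2$. The learner outputs only $d$ parameters, yet pays a factor $D$ for every state-action pair.

**When non-delusion is free:** In part (a), the constraint costs only a constant factor exactly when $\Delta+\varepsilon=O(H\log(1/\delta)/D)$.

**Realizable problems:** Even when $\Delta=0$, a cost of $nmDH^2/\varepsilon$ remains. Knowing $Q^*$, and knowing that some optimal policy is admissible, does not tell the learner which one it is.

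## 4 Sample-optimal non-delusional algorithms

The results of this section hold for every nonempty policy class $\Pi$, every $\gamma<1$ and every $\varepsilon\in(0,H]$.

### 4.1 Policy-class value iteration

Draw $T$ samples at each state-action pair, form the empirical MDP, and run PCVI on it to convergence. Hats denote empirical quantities. Let $U^\pi=V^*-V^\pi$.

**Theorem 2.** *Let $K=\min\{n,\log|\Pi|\}$ and $L=\log(6nm/\delta)$. For an absolute constant $C$, the following hold with probability at least $1-\delta$.*

*(a) (Accuracy of all information sets) For every $\pi\in\Pi$,*

$$|\hat V^\pi(s_0)-V^\pi(s_0)|\le C\left(\sqrt{\frac{H^3L}{T}}+\sqrt{\frac{H^2K\,U^\pi(s_0)}{T}}+\frac{H^2(K+L)}{T}\right).$$

*(b) (Near-optimality) If the gap is at most $\Delta$ and $T\ge C\,[H^3L+KH^2(\Delta+\varepsilon)]/\varepsilon^2$, then PCVI succeeds, and its reported value is within $\varepsilon$ of $q^*$.*

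The proof writes $V^\pi=V^*-U^\pi$. The first function is common to all policies, so it needs no union bound over $\Pi$. The second is the value of a nonnegative cost, and its accumulated variance is $O(H\,U^\pi(s_0))$. This combines the total-variance method of [3] with the small-loss phenomenon of classification [17].

### 4.2 Policy-class Q-learning

We run PCQL [12, Algorithm 2] synchronously from zero initial values. Round $t$ draws one successor for each state-action pair and backs up the previous round's tables with learning rate $\alpha_t=1/(2+(1-\gamma)t)$.

**Theorem 3.** *After $T$ rounds, with probability at least $1-\delta$, the value PCQL assigns at $s_0$ to every $\pi\in\Pi$ is within $19\sqrt{H^3\log(3|\Pi|/\delta)/T}$ of $V^\pi(s_0)$.*

Suppose $d\log(2+nm/d)\le n$. Then $\log|G_\phi|\le3D$ (Appendix A.1), so PCQL uses $O(nmH^3(D+\log(1/\delta))/\varepsilon^2)$ samples. This matches the lower bound of Theorem 1(a) at $\Delta=H$. By contrast, ordinary Q-learning is suboptimal for the unconstrained problem by a factor $H$, up to logarithms [10].

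PCQL takes no maximum inside its backup, so it performs temporal-difference learning for every policy at once. The bound in [10] for that recursion has additional logarithms and assumes $\varepsilon\le1$. Appendix A.4 avoids both by tracking the square of the iterate.

## 5 Beyond worst-case features

The features behind Theorem 1 are designed for the purpose, and many states share them. Making the features generic does not remove the extra cost.

**Theorem 4.** *Let $m=2$, let $n,H,\varepsilon$ be as in Theorem 1, and let $2\log_2n\le d\le n/100$. Let $\phi$ be any feature map for which every $d$ of the vectors $\phi(s,a_2)-\phi(s,a_1)$ are linearly independent. Then*

$$N^Q(G_\phi;0,\varepsilon,1/3)=\Omega\!\left(\frac{n\,d\,H^2}{\varepsilon\log d}\right).$$

Independent Gaussian features, the kind used in the experiments of [12], satisfy the hypothesis almost surely. When $\varepsilon/H$ is constant, unconstrained learning takes $O(nH\log n)$ samples, whereas learning within any such class takes $\Omega(nHd/\log d)$. The proof, in Appendix A.5, places the support-size reduction of Blais, Ferreira Pinto and Harms [4] behind each of $\Theta(n)$ state-action pairs.

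## 6 Conclusion

The cost of non-delusional learning separates into the usual tabular cost and a term proportional to both the capacity of the approximator and $\Delta+\varepsilon$. PCVI on the empirical model is optimal for the sum. No improvement in the handling of information sets can avoid the second term.

Several questions remain. For constant $\delta$, the first term is determined only up to a factor $\log(nm)$. For an individual generic feature map, we have not determined the dependence on $\Delta$ or $m$. We also do not know whether PCQL can be made to adapt to small gaps.

## References

[1] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66, 2020.

[2] J.-Y. Audibert, R. Munos, and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410, 2009.

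[3] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

[4] E. Blais, R. Ferreira Pinto Jr., and N. Harms. VC dimension and distribution-free sample-based testing. In *STOC*, 2021. arXiv:2012.03923.

[5] O. D. Domingues, P. Ménard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. In *ALT*, 2021.

[6] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? In *NeurIPS*, 2023.

[7] C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. In *ICML*, 2020.

[8] M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. In *NIPS*, 1999.

[9] A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

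[10] G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72, 2024.

[11] G. Li, Y. Wei, Y. Chi, and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 72, 2024.

[12] T. Lu, D. Schuurmans, and C. Boutilier. Non-delusional Q-learning and value iteration. In *NIPS*, 2018.

[13] S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research*, 5, 2004.

[14] E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 162, 2015.

[15] A. Narang, A. Wagenmaker, L. Ratliff, and K. Jamieson. Sample complexity reduction via policy difference estimation in tabular reinforcement learning. arXiv:2406.06856, 2024.

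[16] D. Su, J. Ooi, T. Lu, D. Schuurmans, and C. Boutilier. ConQUR: Mitigating delusional bias in deep Q-learning. In *ICML*, 2020.

[17] V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[18] M. Yin and Y.-X. Wang. Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings. arXiv:2105.06029, 2021.

[19] M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## A Appendix: proofs

Products, squares and inequalities of vectors are entrywise.

### A.1 Upper bounds for PCVI

Call $f:S\to[0,H]$ *$\kappa$-accurate* if, at every state-action pair,

$$|(\hat p-p)f|\le\sqrt{\kappa\operatorname{Var}_{\hat p}f}+\kappa H.$$

Conditions of this form also underlie the unconstrained analysis in [19].

**Lemma 5.** *If $f$ is $\kappa$-accurate and $f\ge\gamma P_\pi f$, then*

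$$\big|[(I-\gamma\hat P_\pi)^{-1}\gamma(\hat P_\pi-P_\pi)f](s_0)\big|\le3H\sqrt{\kappa f(s_0)}+6\kappa H^2.$$

*Proof.* Let $\mu$ be row $s_0$ of $(I-\gamma\hat P_\pi)^{-1}$. It is nonnegative and has total mass $H$. Put

$$g=f-\gamma P_\pi f\ge0,\qquad e=\gamma(\hat P_\pi-P_\pi)f,\qquad E=\mu|e|.$$

Since $f-\gamma\hat P_\pi f=g-e$, we have $\mu g\le f(s_0)+E$. Also

$$\gamma^2\operatorname{Var}_{\hat P_\pi}f=\gamma^2\hat P_\pi f^2-(f-g+e)^2\le\gamma\hat P_\pi f^2-f^2+2H(g+|e|).$$

Apply $\mu$ and use $\mu(\gamma\hat P_\pi-I)f^2=-f(s_0)^2\le0$. This gives $\gamma^2\mu\operatorname{Var}_{\hat P_\pi}f\le2H(f(s_0)+2E)$. By accuracy and Cauchy–Schwarz,

$$E\le\sqrt{2\kappa H^2(f(s_0)+2E)}+\kappa H^2\le H\sqrt{2\kappa f(s_0)}+E/2+3\kappa H^2.$$

Rearranging bounds $E$, and hence $|\mu e|$. □

**Lemma 6.** *With probability at least $1-\delta$, $V^*$ is $\kappa_0$-accurate and every $U^\pi$ with $\pi\in\Pi$ is $\kappa_1$-accurate, where $\kappa_0=3L/T$ and $\kappa_1=8(K+L)/T$.*

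*Proof.* The empirical Bernstein inequality [2, Theorem 1] states that, for fixed $f$ and $(s,a)$,

$$|(\hat p-p)f|\le\sqrt{2x\operatorname{Var}_{\hat p}f/T}+3Hx/T$$

with probability at least $1-3e^{-x}$. Taking $x=L$ handles $V^*$ with total failure probability $\delta/2$. If $K=\log|\Pi|$, taking $x=K+L$ does the same for all $U^\pi$.

Suppose instead that $K=n$. At a fixed pair, let $h^2=\sum_{s'}(\sqrt{\hat p}-\sqrt p)^2$, so that $h^2\le\mathrm{KL}(\hat p\|p)$. Center $f$ at its empirical mean and use the identity $\hat p-p=2\sqrt{\hat p}(\sqrt{\hat p}-\sqrt p)-(\sqrt{\hat p}-\sqrt p)^2$. For every $f:S\to[0,H]$ we obtain

$$|(\hat p-p)f|\le2h\sqrt{\operatorname{Var}_{\hat p}f}+h^2H.$$

By [1], $\mathbb E\,e^{t\,\mathrm{KL}(\hat p\|p)}\le(1-t/T)^{-(n-1)}$ for $0\le t<T$. With $t=T/2$, Markov's inequality gives $h^2\le2(n+L)/T$ except with probability $e^{-L}$. A union bound over pairs completes the proof. □

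*Proof of Theorem 2.* **Part (a):** The Bellman equations give

$$\hat V^\pi-V^\pi=(I-\gamma\hat P_\pi)^{-1}\gamma(\hat P_\pi-P_\pi)(V^*-U^\pi).$$

We have $V^*\ge\gamma P_\pi V^*$, and $(U^\pi-\gamma P_\pi U^\pi)(s)=V^*(s)-Q^*(s,\pi(s))\ge0$. Lemma 5 therefore applies to both functions:

$$|\hat V^\pi(s_0)-V^\pi(s_0)|\le3\sqrt{\kappa_0H^3}+3H\sqrt{\kappa_1U^\pi(s_0)}+12\kappa_1H^2.\tag{1}$$

Since $U^\pi\le H$, this proves (a).

**Part (b):** Let $u=q^*-V^{\hat\pi}(s_0)$, so $U^{\hat\pi}(s_0)\le\Delta+u$. Apply (1) to $\hat\pi$ and to a best policy of $\Pi$:

$$u\le6\sqrt{\kappa_0H^3}+6H\sqrt{\kappa_1(\Delta+u)}+24\kappa_1H^2.$$

Using $6H\sqrt{\kappa_1u}\le u/2+18\kappa_1H^2$, we get

$$u\le12\sqrt{\kappa_0H^3}+12H\sqrt{\kappa_1\Delta}+84\kappa_1H^2.\tag{2}$$

This is at most $\varepsilon$ for the stated $T$. For large enough $C$, the right side of (1) is then at most $\varepsilon$ for both policies, which bounds the error of the reported value. □

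*Proof of the upper bounds in Theorem 1.* A greedy policy is determined by $n\binom m2$ homogeneous linear comparisons. For $d\le n$, the Sauer–Shelah lemma gives, as in [12, Proposition 9],

$$\log|G_\phi|\le d\log(enm^2/d)\le3d\log(2+nm/d).$$

For $d>n$ we have $D\ge n\log2$. Thus $K\le3D$ in both cases. When $\delta\le1/(nm)$ we have $L=O(\log(1/\delta))$, so (a) follows from Theorem 2.

For (b), run PCVI on the empirical kernel with the known reward $Q^*(s,a)-V^*(s)$. The true value of $\pi$ under this reward is $-U^\pi$, so (1) and (2) hold without their $\kappa_0$ terms. Hence $T=O((K+L)H^2(\Delta+\varepsilon)/\varepsilon^2)$ suffices. Here $L=O(D)$, because $m\le2^n$ and $(2+nm/d)^d\ge nm$. Both procedures also estimate $q^*$, which gives (c). □

### A.2 Arms and tests

All our hard MDPs share one layout. States $\top$ and $\bot$ are absorbing, and the reward is 1 except at $\bot$, where it is 0. Unused states are absorbing and unreachable.

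A deterministic tree leads from $s_0$, in $h$ steps, to a choice among $B$ state-action pairs called *arms*. Trees of this kind appear in [5, 7]. An arm $(s,a)$ has successor distribution

$$\gamma\,\mathbf 1_s+(1-\gamma)\big[(1-\rho)\mathbf 1_\top+\rho\,\nu\big],$$

where $\nu$ is an unknown distribution, specific to the arm, over entry states of *tests*. A test is a fixed deterministic gadget that ends after $h'$ steps at $\top$ (pass) or $\bot$ (fail).

Call $H-V^\pi(s_0)$ the *loss* of $\pi$. Suppose $\pi$ selects an arm with distribution $\nu$. It leaves the arm at time $h+1+j$ with probability $\gamma^j(1-\gamma)$. Summing over $j$ shows that its loss is

$$\lambda\rho H\cdot\nu(\text{tests failed by }\pi),\qquad\lambda=\frac{\gamma^{h+h'+1}}{1+\gamma}.\tag{3}$$

We will always have $h+h'+1\le4\log_2n\le4H$. Since $\gamma^H\ge1/4$, it follows that $2^{-9}\le\lambda\le1/2$ and $16\varepsilon\le\lambda H$.

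In our tests an unconstrained policy can always pass, and different tests use disjoint states. Hence every arm has $Q^*$-value $H$, and $Q^*$ does not depend on the distributions $\nu$. The delusion gap equals the least loss of an admissible policy.

**Lemma 7.** *Let $B\ge20$. Let $\Lambda_0$ (null) and $\Lambda_1$ (planted) be priors on $\nu$, under which the laws of $T$ samples from an arm have total variation distance at most $1/10$. Consider instances with independently drawn arms, at most one of them planted. Either of the following tasks requires budget $N\ge B(T+1)/5$ for success probability $2/3$:*

*(i) naming the planted arm whenever there is one;*

*(ii) deciding whether there is a planted arm.*

*Proof.* Let $\mathbb P_0$ be the law with all arms null, and $\mathbb P_i$ the law with arm $i$ planted. Let $F_i$ be the event that arm $i$ is sampled at most $T$ times and the output is wrong for $\mathbb P_i$.

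This event is determined by the first $T$ samples of arm $i$, the other arms' samples, and the learner's randomness. Therefore $\mathbb P_0(F_i)\le\mathbb P_i(F_i)+1/10\le1/3+1/10$.

Under $\mathbb P_0$, for uniformly random $i$, the output is wrong for $\mathbb P_i$ with probability at least $1-1/B$ in task (i) and at least $2/3$ in task (ii). At most $N/(T+1)$ arms receive more than $T$ samples. Thus $2/3-N/(B(T+1))\le1/3+1/10$, which gives the claim. □

### A.3 Lower bounds in Theorem 1

**Selectors.** Write $\theta=(\theta_0,\dots,\theta_{d-1})$. At $s_0$, action $a_2$ has score $\theta_0$ and continues to the tree. Every other action has score 0 and leads to $\bot$. Parameters with $\theta_0\le0$ have loss $\gamma H\ge3H/4$, while (3) is at most $H/2$. They never succeed, so we consider only $\theta_0>0$.

Let $m'$ be the largest power of two not exceeding $m$. For a power of two $J\ge2$, divide the real line into the $J$ intervals $(-\infty,1],(1,2],\dots,(J-1,\infty)$. A *$J$-selector for coordinate $i$* determines which interval contains $\theta_i/\theta_0$. It is a complete binary search tree with $\max\{1,J/m'\}$ bottom states, each having $\min\{J,m'\}$ outcome actions. It uses fewer than $2\max\{1,J/m'\}$ states.

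Linear scores implement it. At a state whose branches are separated by thresholds $t_1<\dots<t_{r-1}$, give action $a_j$, for $j\le r$, the score

$$\sum_{l<j}(\theta_i-t_l\theta_0).$$

The greedy action is the $a_j$ with $t_{j-1}<\theta_i/\theta_0\le t_j$, where $t_0=-\infty$ and $t_r=\infty$. Surplus actions have the features of $a_1$ and lead to $\bot$. They are never greedy.

The arms are the outcome actions of a selector for coordinate 1 whose number of bottom states is the power of two in $(n/16,n/8]$. It uses at most $n/4$ states and gives $B\ge nm/32$.

**Encoding bits.** Take $n_0\ge2000$ and set

$$n'=\frac n{2000},\quad w=\max\Big\{1,\Big\lfloor\min\Big\{n',\tfrac12\log_2\frac{n'm'}d\Big\}\Big\rfloor\Big\},\quad d'=\min\{d-2,\lfloor n'/w\rfloor\},\quad k=d'w.$$

Each of the coordinates $2,\dots,d'+1$ encodes $w$ bits through the outcome of a $2^w$-selector. Thus $\theta$ specifies an arm and a string $\sigma\in\{\pm1\}^k$, and every such combination is realized.

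We have $w=\Omega(\min\{n,\log(2+nm/d)\})$ and $k\ge\min\{dw/3,n'/2\}$, so $k=\Omega(D)$. We also have

$$k\max\{1,2^w/m'\}\le n'.\tag{4}$$

Indeed, $k\le n'$. If $w=1$ then $2^w\le m'$, and otherwise $k2^w\le d4^w\le n'm'$.

**Parity tests.** Let $\ell=64k$, and take pairs $(u_j,v_j)\in[k]^2$ for $j\le\ell$, to be chosen below. Write $x^\sigma_j=\sigma_{u_j}\sigma_{v_j}$.

For each $j$ and each $b\in\{\pm1\}$, build a test $(j,b)$ from three fresh selectors. The first reads $\sigma_{u_j}$ and, according to its value, moves to one of two selectors that read $\sigma_{v_j}$. The test is passed when the product of the two readings is $b$. A greedy policy passes exactly when $x_j^\sigma=b$, and an unconstrained policy can always pass.

By (4), the tests use at most $768n'<n/2$ states, so the construction fits in $n$ states. Moreover $h\le\log_2n$ and $h'\le2\log_2n$.

For $x\in\{\pm1\}^\ell$ and $\eta\in(0,1]$, define $\nu_x(j,b)=(1+\eta bx_j)/(2\ell)$. A greedy policy with string $\sigma$ fails a test drawn from $\nu_x$ with probability

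$$\tfrac12\big(1-\eta\langle x,x^\sigma\rangle/\ell\big).\tag{5}$$

The next lemma uses the second-moment method familiar from planted partition models [14].

**Lemma 8.** *Let $T\le10^{-6}kH/(\rho\eta^2)$. Compare the laws of $T$ samples from an arm with distribution $\nu_x$ when $x$ is uniform and when $x=x^\sigma$ for uniform $\sigma$. For some choice of the pairs $(u_j,v_j)$, their total variation distance is at most $0.02$.*

*Proof.* Choose all $u_j,v_j$ independently and uniformly. Condition on everything in the samples except the signs $b$. The law of this information depends on neither $x$ nor the pairs. Let $T_j$ count the samples with index $j$.

The signs observed at $j$ are $T_j$ independent draws with mean $\eta x_j$. Denote their law by $W_j^+$ or $W_j^-$ according to $x_j$, and put

$$W_j=\frac{W_j^++W_j^-}2,\qquad z_j=\frac{W_j^+-W_j^-}{W_j^++W_j^-}.$$

Under $W_j$, the variable $z_j$ has mean zero and second moment

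$$\beta_j=\sum\frac{(W_j^+-W_j^-)^2}{2(W_j^++W_j^-)}\le\sum\Big(\sqrt{W_j^+}-\sqrt{W_j^-}\Big)^2=2-2(1-\eta^2)^{T_j/2}\le2\eta^2T_j.$$

For uniform $x$, the signs have law $\prod_jW_j$. The other law has density $\mathbb E_\sigma\prod_j(1+x_j^\sigma z_j)$ relative to it. Their $\chi^2$-divergence therefore satisfies

$$1+\chi^2=\mathbb E_\tau\prod_j(1+\beta_j\tau_{u_j}\tau_{v_j}),$$

where $\tau$, the entrywise product of two independent copies of $\sigma$, is uniform. Let $\bar\tau=k^{-1}\sum_i\tau_i$. Averaging over the pairs gives

$$1+\mathbb E\chi^2=\mathbb E_\tau\prod_j(1+\beta_j\bar\tau^2)\le\mathbb E_\tau\exp\Big(\bar\tau^2\sum_j\beta_j\Big).$$

Since $\mathbb E\sum_jT_j=T\rho/H$, Markov's inequality gives $\sum_j\beta_j\le ck$ with probability at least $0.99$, where $c=2\cdot10^{-4}$. For a standard normal $Z$,

$$\mathbb E e^{ck\bar\tau^2}=\mathbb E\cosh\big(Z\sqrt{2c/k}\big)^k\le\mathbb Ee^{cZ^2}=(1-2c)^{-1/2}\le1+2c.$$

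On that event, the conditional total variation distance, averaged over the pairs, is at most $\frac12\sqrt{2c}=0.01$. The unconditional average is thus at most $0.02$, and some choice of pairs does at least as well. □

**The delusion term.** Set

$$\omega=\min\{\Delta+8\varepsilon,\lambda H\},\qquad\rho=\frac\omega{\lambda H},\qquad\eta=\frac{8\varepsilon}\omega,\qquad T=\Big\lfloor\frac{10^{-6}kH}{\rho\eta^2}\Big\rfloor.$$

Both $\rho$ and $\eta$ lie in $(0,1]$. Fix pairs as in Lemma 8. This fixes the feature map.

Call $x$ *far* if $\langle x,x^\sigma\rangle<\ell/2$ for every $\sigma$. By Hoeffding's inequality, a uniform $x$ fails to be far with probability at most $2^ke^{-\ell/8}<0.001$. Let $\Lambda_0$ draw $\nu_x$ for a uniform far $x$, and let $\Lambda_1$ draw $\nu_{x^\sigma}$ for uniform $\sigma$. Their $T$-sample laws are within $0.021$ in total variation.

By (3) and (5), the least admissible loss through a planted arm is $\omega/2-4\varepsilon\le\Delta$. Every admissible loss through a null arm exceeds $\omega/2-2\varepsilon$. An instance with one planted arm therefore has gap at most $\Delta$, and a successful policy must select that arm.

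All these instances have the same $Q^*$. Since $\omega\ge\lambda(\Delta+\varepsilon)/2$, Lemma 7(i) gives, for every $\delta\le1/3$,

$$N_d\ge N_d^Q\ge\frac{B(T+1)}5=\Omega\!\left(\frac{nm\,k\,H^2\omega}{\varepsilon^2}\right)=\Omega\!\left(\frac{nmDH^2(\Delta+\varepsilon)}{\varepsilon^2}\right).$$

If $\Delta\ge16\varepsilon$, the all-null instances also have gap at most $\omega/2+4\varepsilon\le\Delta$. An estimate of $q^*$ to within $\varepsilon$ decides whether an arm is planted, so Lemma 7(ii) gives the same bound for part (c).

**The confidence term.** This is the standard best-arm argument [13, 5], which we check within our class. Keep the arm selector, take $\rho=1$ and $h'=0$, and replace the tests by $\top$ and $\bot$ themselves. Arm $i$ has $\nu(\top)=(1+\eta_i)/2$, so its loss is $\lambda H(1-\eta_i)/2$. Every arm is admissible, so the gap is zero.

Let $\eta=5\varepsilon/(\lambda H)\le5/16$. In the base instance, $\eta_1=\eta$ and all other $\eta_i$ vanish. Alternative $i\ge2$ changes $\eta_i$ to $2\eta$. Successive loss levels differ by $2.5\varepsilon$, so no policy or value estimate is correct for both the base instance and an alternative.

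One sample from arm $i$ has relative entropy $-\log(1-4\eta^2)/(2H)\le4\eta^2/H$ between the two. Let $N_i$ be the expected number of calls to arm $i$ in the base instance. The chain rule and the Bretagnolle–Huber inequality give $2\delta\ge\frac12\exp(-4\eta^2N_i/H)$. Summing over $i$ yields, for $\delta\le1/8$,

$$N_d\ge\frac{(B-1)H}{4\eta^2}\log\frac1{4\delta}=\Omega\!\left(\frac{nmH^3}{\varepsilon^2}\log\frac1\delta\right).$$

The larger of the two lower bounds is at least half their sum. This completes the proof of Theorem 1. □

### A.4 Proof of Theorem 3

Fix $\pi\in\Pi$, and let $V_t(s)$ be the entry of the table $\mathtt{ConQ}[s]$ for the cell containing $\pi$ after round $t$. By the definition of PCQL, $V_0=0$ and

$$V_t=V_{t-1}+\alpha_t\xi_t,\qquad\xi_t(s)=R(s,\pi(s))+\gamma V_{t-1}(s')-V_{t-1}(s),$$

where $s'$ is the round-$t$ sample at $(s,\pi(s))$. All iterates lie in $[0,H]$. Put $x=\log(3|\Pi|/\delta)$. We may assume $T\ge Hx$, since otherwise the claimed bound exceeds $H$.

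We use the following form of Freedman's inequality, which follows from $e^y\le1+y+y^2$ for $y\le1$. For martingale differences $X_t\le1/\beta$, with probability at least $1-e^{-x}$,

$$\sum_tX_t\le\beta\sum_t\operatorname{Var}_{t-1}X_t+x/\beta.\tag{6}$$

The nonnegative matrix $A_t=(1-\alpha_t)I+\alpha_t\gamma P_\pi$ has row sums $\alpha_t/\alpha_{t-1}$, where $\alpha_0=1/2$. Hence row $s_0$ of $A_T\cdots A_{t+1}$ equals $(\alpha_T/\alpha_t)\mu_t$ for a deterministic probability vector $\mu_t$. Unrolling the recursion gives

$$(V_T-V^\pi)(s_0)=-2\alpha_T\mu_0V^\pi+\alpha_T\sum_{t=1}^T\mu_t(\xi_t-\mathbb E_{t-1}\xi_t).\tag{7}$$

Let $v_t=\operatorname{Var}_{t-1}\xi_t$ and $Y=\sum_t\mu_tv_t$. The summands in (7) are bounded by $H$ in absolute value. By Jensen's inequality, their conditional variances sum to at most $Y$.

To bound $Y$, use the identity

$$V_t^2=(1-\alpha_t)V_{t-1}^2+\alpha_t(V_{t-1}+\xi_t)^2-\alpha_t(1-\alpha_t)\xi_t^2.$$

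We have $\alpha_t\le1/2$, and $(r+\gamma y)^2\le2H+\gamma y^2$ for $r\in[0,1]$ and $y\in[0,H]$. Therefore

$$V_t^2\le A_tV_{t-1}^2+\alpha_t(2H-v_t/2+\zeta_t),\qquad\zeta_t=(V_t^2-\mathbb E_{t-1}V_t^2)/\alpha_t.$$

Unrolling, and using $V_T^2\ge0$, yields $Y\le4HT+2\sum_t\mu_t\zeta_t$.

Squaring is $2H$-Lipschitz on $[0,H]$, so $|\zeta_t|\le2H^2$ and $\operatorname{Var}_{t-1}\zeta_t\le4H^2v_t$. Applying (6) with $\beta=1/(16H^2)$ gives $\sum_t\mu_t\zeta_t\le Y/4+16H^2x$. Hence $Y\le8HT+64H^2x\le72HT$.

Now apply (6) to both signs of the sum in (7), with $\beta=\sqrt{x/(72HT)}\le1/H$. With total failure probability at most $3e^{-x}$, that sum has absolute value at most $17\sqrt{HTx}$. Since $\alpha_T\le H/T$,

$$|(V_T-V^\pi)(s_0)|\le2H^2/T+17\sqrt{H^3x/T}\le19\sqrt{H^3x/T}.$$

A union bound over $\Pi$ finishes the proof. □

### A.5 Proof of Theorem 4

We use the support-size lower bound of Wu and Yang, in the form given in [4, Section 2.1]. Fix $0<\alpha<\beta<1$ and let $\ell$ be sufficiently large. Among distributions on $[\ell]$ whose nonzero masses are at least $1/\ell$, distinguishing support size at most $\alpha\ell$ from support size at least $\beta\ell$, with probability $2/3$, requires $\Omega(\ell/\log\ell)$ samples. We take $\ell=40d$, $\alpha=1/80$ and $\beta=7/8$, and call the two families *small* and *large*. Increasing $n_0$ makes $\ell$ large enough.

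**Construction.** Root a complete binary tree at $s_0$, with a number of bottom states in $(n/16,n/8]$. Both actions at each bottom state are arms, so $B>n/8$. A path to an arm constrains at most $\log_2n\le d/2$ states.

Choose $\ell$ further states as one-step tests. At test $z$, an action $y_z$ leads to $\top$ and the other action leads to $\bot$. By the Sauer–Shelah lemma, $G_\phi$ induces at most $(40e)^d$ action patterns on the tests. For uniformly random $y$, a given pattern fails fewer than $\ell/4$ tests with probability at most $e^{-\ell/8}=e^{-5d}$. As $40e<e^5$, we can fix $y$ so that every admissible policy fails at least $\ell/4$ tests.

Set $\rho=16\varepsilon/(\lambda H)\le1$. A small distribution is supported on at most $d/2$ tests. By linear independence, any choice of actions at $d$ states is realizable. Some admissible policy thus reaches an arm with a small distribution and passes its whole support, which gives loss zero. Under a large distribution, every admissible policy fails with probability at least $1/8$, so its loss is at least $2\varepsilon$ by (3).

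An instance with one small arm and all other arms large therefore has gap zero, and a successful learner must name the small arm.

**Priors.** Let $t=\lfloor c\ell/\log\ell\rfloor$ for a small absolute constant $c$. For each family, form the convex hull of the product laws $\nu^{\otimes t}$. Both hulls are compact.

Suppose their total variation distance exceeded $1/20$. By the minimax theorem, some $[0,1]$-valued statistic of $t$ samples would separate the families in expectation by $1/20$. Averaging it over a constant number of batches would contradict the support-size bound. Hence there are priors $\Lambda_1$ on small distributions and $\Lambda_0$ on large ones whose $t$-sample laws are within $1/20$.

Let $T=\lfloor tH/(20\rho)\rfloor$. Among $T$ samples from an arm, the set of those that reach a test is independent of $\nu$. By Markov's inequality, its size exceeds $t$ with probability at most $1/20$. The $T$-sample laws are therefore within $1/10$. Since $Q^*$ is the same in all instances, Lemma 7(i) gives

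$$N^Q(G_\phi;0,\varepsilon,1/3)\ge\frac{B(T+1)}5=\Omega\!\left(\frac{n\,d\,H^2}{\varepsilon\log d}\right).\qquad\square$$
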